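# Optimal query complexity of coherent dimensionality reduction based on block-encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for linear Dimensionality Reduction (DR), including Matrix Exponential DR (MEDR), select an $m$-dimensional eigenspace of $\mathbb R^M$. To compress amplitude-encoded data, one must then move this eigenspace into a small register. We determine the cost of this step. Given the reflection about the eigenspace, encoding it isometrically into $r\ge m$ dimensions takes $\Theta(\sqrt{Mr}/(r-m+1))$ queries. The cost is thus $\Theta(\sqrt{M/m})$ for $r=2m$ and $\Theta(\sqrt{Mm})$ for $r=m$: removing the last spare qubit multiplies it by $m$. The lower bound allows any output basis, arbitrary garbage, and a training stage with measurements. Its proof makes a Chern-class obstruction quantitative. We also determine, up to a logarithm, the cost of compressing a single dataset with an untrained unitary circuit. As applications, we obtain the block-encoding complexity of coherent MEDR and show that diagonalizing an unknown traceless $n$-qubit reflection takes $\Theta(2^n)$ queries.

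## I. Introduction

Quantum machine learning often begins by reducing the dimension of the data. A linear DR method chooses $m$ eigenvectors $\mathbf v_0,\dots,\mathbf v_{m-1}\in\mathbb R^M$ of a data matrix and keeps the components of each sample along them. Quantum versions exist for principal component analysis [1,2] and discriminant analysis [3]. Li et al. [4] gave one for MEDR [5], where the matrix is $e^{-S_2}e^{S_1}$.

For samples stored in amplitudes, compression amounts to the map $|\mathbf v_j\rangle\mapsto|j\rangle$. In their Appendix D, Li et al. remark that this map looks hard to realize. They bypass it with the anchor state of Yu et al. [2], a preparable vector that is assumed to overlap every $\mathbf v_j$. We ask how hard the map actually is. Distances between samples do not depend on a basis, so we accept any isometry from the span of the $\mathbf v_j$ into a register of dimension $r\ge m$.

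The block-encoding technique [6] turns a gapped eigenproblem into a reflection about this span, and we count such reflections. For $r=m$, the best earlier guarantee we know that needs no anchor comes from learning the subspace, with $\widetilde O(Mm)$ reflections [7]. Lower bounds for related state-preparation tasks come from search and have order $\sqrt{M/m}$ [8]. The answer lies between the two. Our contributions are as follows.

(a) We prove that the complexity is $\Theta(\sqrt{Mr}/(r-m+1))$. A block of random anchors attains this bound. Our main result is that no algorithm does better, even if it first spends queries on choosing its encoder.

(b) If the encoder has to work only on one dataset, with infidelity $\epsilon$, we show that the error acts like $\epsilon m$ spare dimensions. For untrained unitary encoders the complexity is $\sqrt{Mm}/(r-m+\epsilon m)$, up to a factor $O(\log(1/\epsilon))$.

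(c) For MEDR with normalization $\alpha$ and eigenvalue gap $\Delta$, the complexity in (a) is multiplied by $\widetilde\Theta(\alpha/\Delta)$.

Sec. II defines the task and collects tools. Sec. III gives the encoder, its analysis and the lower bounds. Applications are in Sec. IV, a comparison with related work is in Sec. V, and Sec. VI concludes. The lemmas are proved in the appendices.

## II. Preliminaries

### A. MEDR and the compression task

Let $S_1,S_2$ be real symmetric $M\times M$ matrices. With $H=e^{-S_2/2}e^{S_1}e^{-S_2/2}$ we have
$$e^{-S_2}e^{S_1}=e^{-S_2/2}He^{S_2/2}.\tag{1}$$
Hence the eigenvalues $\lambda_0\le\dots\le\lambda_{M-1}$ are positive. MEDR keeps the span $E\subset\mathbb R^M$ of the first $m$ eigenvectors. We write $P$ for the orthogonal projector onto $E$ and $E_{\mathbb C}$ for the complex span of $E$. Throughout,
$$r=m+s,\qquad m\ge2,\qquad M\ge\max\{2m,\ m+2s+4\},\qquad Q:=\frac{\sqrt{Mr}}{s+1},$$
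where $s\ge0$. The letters $c,C$ denote positive absolute constants.

**Definition 1** (encoder). A channel from $\mathbb C^M$ to $\mathbb C^r$ is an *$\epsilon$-encoder* for $E$ if there is an isometry $V:E_{\mathbb C}\to\mathbb C^r$ with the following property. For every $N$ and every unit $\xi\in\mathbb C^N\otimes E_{\mathbb C}$, applying the channel to the second register gives fidelity (squared overlap) at least $1-\epsilon$ with $(I\otimes V)\xi$.

Projecting the amplitude-encoded state of a dataset onto $E$ and applying an encoder gives its compressed analog-encoded state, in the coordinates chosen by $V$.

### B. Query model and tools

A *circuit of cost $q$* acts on a finite-dimensional space. It consists of gates independent of $E$ and controlled gates $e^{i\vartheta_tP}$, with fixed angles satisfying $\sum_t|\vartheta_t|\le\pi q$. A controlled reflection $R=2P-I$ costs 1. Our algorithms use only reflections, while the lower bounds allow all angles. Intermediate measurements are deferred.

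**Definition 2** (scheme). A *$(q_1,q_2,\epsilon)$-scheme* has a training circuit of cost $q_1$, whose measurement yields a classical key $y$. For each $y$ it has a circuit of cost $q_2$, which may discard registers. For every $E$, with probability at least $2/3$ over $y$, this circuit is an $\epsilon$-encoder for $E$. Classical randomness is free and may be included in the key.

The key fixes the coordinates, so that samples encoded in different runs can be compared.

Let $\mathrm{Gr}$ be the manifold of real $m$-dimensional subspaces, with uniform probability measure $\mu$. Its tangent space at $E$ is $\mathrm{Hom}(E,E^\perp)$ with the Frobenius norm. It is compact and connected, and has nonnegative Ricci curvature. We write $\|\cdot\|_p$ for $L^p$ norms and $\mathcal L\ge0$ for the Laplacian, so that $\langle\psi,\mathcal L\psi\rangle=\|\nabla\psi\|_2^2$. We use three known results.

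**Fact 1** (singular vector transformation [6]). Let $\Pi$ be a projector and $\Pi P=\sum_j\sigma_ju_jw_j^\dagger$ a singular value decomposition. A unitary circuit with $O(\delta^{-1}\log(1/\eta))$ controlled reflections about $P$ and $\Pi$ implements $w_j\mapsto u_j$ on $\mathrm{span}\{w_j:\sigma_j\ge\delta\}$, with ancillas restored, to operator-norm error $\eta$.

**Fact 2** ([9, Prop. A.3]). If $G$ is an $l\times r$ standard Gaussian matrix and $d=r-l+1\ge1$, then $\Pr[\sigma_{\min}(G)\le x]\le(e\sqrt r\,x/d)^d$. (For $l=1$, bound the Gaussian density by its maximum.)

**Fact 3** (Hamilton's estimate [10]). On a compact manifold with nonnegative Ricci curvature, a solution $u=e^{-t\mathcal L}u_0$ with $0\le u_0\le1$ and $u>0$ satisfies $t|\nabla\ln u|^2\le\ln(1/u)$.

## III. Optimal compression of an eigenspace

Our results are summarized by two theorems.

**Theorem 1** (reusable encoders).

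(i) For $0<\epsilon\le1/3$ there is a $(0,O(Q\log(1/\epsilon)),\epsilon)$-scheme.

(ii) Every $(q_1,q_2,1/3)$-scheme satisfies $q_1+q_2\ge cQ-1$. This holds even if the success probability is averaged over $E\sim\mu$.

For the second theorem, let $U$ be a unitary circuit. Let $\Pi_0$ be a fixed rank-$r$ projector on all its registers, such as the projector onto the first $r$ coordinates with all ancillas zero. Define the image projector and the *leakage* by
$$\mathcal P(E)=U(P\otimes|0\rangle\langle0|)U^\dagger,\qquad \ell(E)=1-\tfrac1m\operatorname{tr}\big(\Pi_0\mathcal P(E)\big).$$
The leakage is the probability of missing the small register on the single dataset $X=P$.

**Theorem 2** (a single dataset). There is $c_0>0$ such that the following holds when $\epsilon\ge1/m$ and $s+\epsilon m\le c_0m$. Put $Q_\epsilon=\sqrt{Mm}/(s+\epsilon m)$.

(i) A random unitary circuit of cost $O(Q_\epsilon\log(1/\epsilon))$ maps each fixed unit $\xi\in\mathbb C^N\otimes E_{\mathbb C}$ to $(I\otimes V)\xi$, with ancillas restored, with expected fidelity at least $1-\epsilon$. The isometry $V$ depends only on $E$ and the random seed. In particular $\mathbb E\,\ell\le\epsilon$.

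(ii) Every random unitary circuit, chosen independently of $E\sim\mu$, with $\mathbb E\,\ell\le\epsilon$ has cost at least $cQ_\epsilon$.

We describe the encoder in Sec. III A and analyze it in Sec. III B. The lower bounds are proved in Secs. III C and III D.

### A. The encoder

The encoder combines familiar ideas: anchors [2], orthonormalization of projected trial vectors [11], and oversampling [9].

*Step 1: choose anchors.* Draw an $M\times r$ Gaussian matrix $G$. Put $A=G(G^TG)^{-1/2}$ and $\Pi=AA^T$.

*Step 2: rotate $E$ into their span.* Apply Fact 1 with threshold $\delta$ and error $\eta=\epsilon/4$.

*Step 3: relabel.* Apply a known rotation taking the columns of $A$ to the first $r$ basis vectors.

The target isometry $V$ is the polar factor of $A^T|_E$.

### B. Complexity analysis

Let $W$ be an orthonormal basis of $E$, and let $\sigma_1\le\dots\le\sigma_m$ be the singular values of $W^TA$. We have $\|G\|\le4\sqrt M$ except with probability $e^{-2M}$. By interlacing, $\sigma_j\|G\|$ is at least the smallest singular value of the first $m-j+1$ rows of the Gaussian matrix $W^TG$. With $x=4e\sqrt{Mr}\,\delta$, Fact 2 gives
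$$\Pr\big[\sigma_j<\delta,\ \|G\|\le4\sqrt M\big]\le\Big(\frac{x}{s+j}\Big)^{s+j}.\tag{2}$$

Take $x=(s+1)/4$. Then $\sigma_1\ge\delta$ with probability at least $3/4-e^{-2M}>2/3$, and $1/\delta=O(Q)$. This proves Theorem 1(i).

For Theorem 2(i), take $x=(s+\epsilon m)/100$ and sum the bounds (2), each capped at 1.

- If $s\le\epsilon m$, at most $2x$ terms have $s+j\le2x$, and each remaining term is at most $x2^{1-s-j}$. The sum is at most $4x\le0.08\,\epsilon m$.
- If $s>\epsilon m$, the sum is at most $\sum_{j\ge1}50^{-j}\le0.08\,\epsilon m$.

Thus the expected fraction of singular values below $\delta$ is at most $0.08\epsilon+e^{-2M}\le0.09\epsilon$. Let $w$ be the weight of $\xi$ on the corresponding subspace of $E_{\mathbb C}$. The law of this subspace is invariant under rotations of $E$, so $\mathbb Ew\le0.09\epsilon$. The output is within $\eta+2\sqrt w$ of its target, so the expected infidelity is at most $2\eta^2+8\,\mathbb Ew\le\epsilon$. Since $r\le2m$, we have $1/\delta=O(Q_\epsilon)$. ∎

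### C. Lower bound for reusable encoders

Let $k$ be the even number in $\{s+1,s+2\}$. Identify a coordinate subspace of $\mathbb R^M$ with $\mathbb R^{m-2}\oplus\mathbb C^{k+1}$. For a unit $z\in\mathbb C^{k+1}$ put
$$E_z=\mathbb R^{m-2}\oplus\mathbb Cz\in\mathrm{Gr}.$$
A *test family* is a set $\{gE_z\}_z$ with $g\in O(M)$. It is a copy of $\mathbb{CP}^k$.

The first lemma says that every encoder fails somewhere on every test family.

**Lemma 1.** Let a circuit of cost $q$ implement the isometry $U(E):\mathbb C^M\to\mathbb C^r\otimes\mathcal K$, where $\mathcal K$ is discarded. Define, over unit vectors,
$$f(E)=\max_{\kappa\in\mathcal K}\ \min_{x\in E_{\mathbb C}}\|(I\otimes\kappa^\dagger)U(E)x\|.$$
Then:

(a) $f$ is $(\pi q+1)$-Lipschitz.

(b) $f(E)^2\ge1-\epsilon$ if the circuit is an $\epsilon$-encoder for $E$.

(c) Every test family contains a point where $f^2\le1/2$.

*Proof.* See Appendix A. ∎

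The second lemma spreads these failures over the whole manifold.

**Lemma 2.** Let $p=4k+4$. If a Lipschitz function $F:\mathrm{Gr}\to\mathbb R$ has a zero on every test family, then
$$\|F\|_p\le\frac CQ\|\nabla F\|_p .$$

*Proof.* See Appendix B. ∎

The third lemma limits the sensitivity of a circuit to $E$. Define $\nu(\lambda)\ge0$ by $\lambda=M(2\nu+\nu^2/m)$, and put $\mathcal N=\nu(\mathcal L)$.

**Lemma 3.** If $U$ is a unitary circuit of cost $q$ and $\psi$ is a vector-valued polynomial in the entries of $P$, then
$$\|e^{\mathcal N}U\psi\|_2\le e^{C_0q\sqrt{m/M}}\,\|e^{\mathcal N}\psi\|_2\tag{3}$$
for an absolute constant $C_0$. In particular, the state $\psi=U|0\rangle$ satisfies
$$\|\nabla\psi\|_2^2\le2C_0q\sqrt{Mm}+C_0^2q^2.\tag{4}$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 1(ii).* Take $E\sim\mu$ and fix the classical randomness by averaging. Let $\psi(E)$ be the final training state and $w_y(E)$ the probability of key $y$.

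Apply Lemma 1 to the encoder with key $y$, then rescale and truncate $f$. This gives a $C(q_2+1)$-Lipschitz function $h_y:\mathrm{Gr}\to[0,1]$. It equals 1 wherever the key succeeds, and it has a zero on every test family.

For $0<\tau<1$ let $D_{y,\tau}=\{w_y>\tau\}$. Then
$$\sum_y\int_0^1\mu(D_{y,\tau})\,d\tau=1,\qquad\sum_y\int_0^1\mu\big(D_{y,\tau}\cap\{h_y=1\}\big)\,d\tau\ge\frac23.\tag{5}$$

(1) *Smooth the level sets.* For $D=D_{y,\tau}$ of positive measure, put
$$u=e^{-t\mathcal L}1_D,\qquad F=(2u^{1/p}-1)_+\,h_y,$$
with $t>0$ chosen below. Where $F\ne0$ we have $u>2^{-p}$, so Fact 3 gives $|\nabla\ln u|\le\sqrt{p/t}$. Hence, almost everywhere,
$$|\nabla F|\le Cu^{1/p}\big(q_2+1+(pt)^{-1/2}\big).$$
Since $\mathbb Eu=\mu(D)$, Lemma 2 yields
$$\mathbb EF^p\le\Big[\frac{C_1}{Q}\big(q_2+1+(pt)^{-1/2}\big)\Big]^p\mu(D)$$
for an absolute constant $C_1$.

If $q_2+1>Q/(8C_1)$ we are done. Otherwise choose $t=64C_1^2/(pQ^2)$, so that $\mathbb EF^p\le4^{-p}\mu(D)$. Where $h_y=1$ and $u\ge1/2$ we have $F\ge2^{1-1/p}-1\ge1/2$. That set therefore has measure at most $2^{-p}\mu(D)\le\mu(D)/6$. It follows that
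$$\mu\big(D\cap\{h_y=1\}\big)\le\tfrac16\mu(D)+2\,\mathbb E[1_D(1-u)].\tag{6}$$

(2) *Bound the smoothing error.* Draw $E'$ from the heat kernel at time $t$ started at $E$. Then
$$\begin{aligned}\sum_y\int_0^1\mathbb E[1_D(1-u)]\,d\tau&=\mathbb E\sum_y\big(w_y(E)-w_y(E')\big)_+\\&\le\mathbb E\|\psi(E)-\psi(E')\|\le\sqrt{2t}\,\|\nabla\psi\|_2.\end{aligned}\tag{7}$$
The first inequality bounds total variation distance by the distance between states. The second uses
$$\mathbb E\|\psi(E)-\psi(E')\|^2=2\langle\psi,(1-e^{-t\mathcal L})\psi\rangle\le2t\|\nabla\psi\|_2^2.$$

(3) *Conclude.* Eqs. (5)–(7) give $2/3\le1/6+2\sqrt{2t}\,\|\nabla\psi\|_2$. Therefore
$$\|\nabla\psi\|_2^2\ge\frac1{32t}\ge c(s+1)Q^2=cQ\sqrt{Mr}.$$
We may assume $q_1\le Q\le\sqrt{Mr}$. Then (4) bounds the left side by $Cq_1\sqrt{Mr}$, so $q_1\ge cQ$. ∎

### D. Lower bound for a single dataset

We now need the fact that no circuit can keep the image of $E$ nearly still.

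**Lemma 4.** For every unitary circuit, $\mathbb E\|\nabla\mathcal P\|_F^2\ge c_1Mm$, with an absolute constant $c_1>0$.

*Proof.* See Appendix D. ∎

*Proof of Theorem 2(ii).* Fix the random seed by averaging, and let $q$ be the cost. Regard matrices as vectors with the Frobenius norm. Then
$$\|\mathcal P-\Pi_0\|_2^2=s+2m\,\mathbb E\ell\le s+2\epsilon m.$$

The vector $\mathcal P$ is obtained from $P\otimes|0\rangle\langle0|$ by $U\otimes\overline U$. This is a circuit of cost $2q$, because $P$ is real. Differentiating twice gives $\mathcal LP=2M(P-\frac mMI)$, so $P$ has components only at eigenvalues $0$ and $2M$, where $\nu\le1$. Put $n=n_0+2C_0q\sqrt{m/M}$ with a constant $n_0\ge1$. By (3),
$$\|e^{\mathcal N}\mathcal P\|_2^2\le me^{2n}.$$

Split the spectrum of $\mathcal L$ at $\nu=2n$. For the lower part, note that $\mathcal P$ and $\mathcal P-\Pi_0$ have the same components at all nonzero eigenvalues. For the upper part, use that $(2\nu+\nu^2)e^{-2\nu}$ decreases for $\nu\ge1$. With Lemma 4 we obtain
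$$c_1Mm\le\langle\mathcal P,\mathcal L\mathcal P\rangle\le4M\Big(n+\frac{n^2}m\Big)(s+2\epsilon m)+4Mm(n+n^2)e^{-2n}.$$
Choose $n_0$ so that the last term is at most $c_1Mm/2$. If $n\le m$, we get $n\ge cm/(s+\epsilon m)$. If $n>m$, the same bound holds because $s+\epsilon m\ge1$. For small enough $c_0$ this bound exceeds $2n_0$, and then $q\ge cQ_\epsilon$. ∎

## IV. Applications

**(1) Coherent MEDR.** Here we count calls to block-encodings of $S_1$ and $S_2$, including controlled and inverse calls, in both stages of a scheme.

**Theorem 3.** Let $\|S_1\|,\|S_2\|\le1$, with exact block-encodings of normalization $\alpha\ge1$. Let $0<\Delta\le1/5$, and suppose a known $\lambda_*$ satisfies $\lambda_{m-1}+\Delta/2\le\lambda_*\le\lambda_m-\Delta/2$. Then $\widetilde O(\alpha Q/\Delta)$ calls suffice to encode $E$ into $\mathbb C^r$. At error $1/3$, $\Omega(\alpha Q/\Delta)$ calls are necessary once $Q$ exceeds an absolute constant.

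*Proof.* For the upper bound we use the matrix arithmetic of [6], whose costs are polylogarithmic in the inverse error. Uniform amplification and Taylor series give block-encodings of $e^{S_1}$ and $e^{-S_2/2}$, hence of $H$, with constant normalization in $\widetilde O(\alpha)$ calls. Thresholding at $\lambda_*$ gives the low spectral projector $\Pi_H$ of $H$ in $\widetilde O(\alpha/\Delta)$ calls.

By (1), the matrix $e^{-S_2/2}\Pi_He^{-S_2/2}$ has range $E$. Its nonzero eigenvalues lie in $[1/e,e]$, so a second thresholding gives $R$. Now apply Theorem 1(i). We use (1) because the Hermitian dilation in [4, Appendix B] returns singular vectors, which in general differ from eigenvectors.

For the lower bound take $S_2=I/2$ and $S_1=I/2+\ln(1-\Delta)P$. Then $I/4\preceq S_i\preceq I$ and $e^{-S_2}e^{S_1}=I-\Delta P$. Choose angles in $[0,\pi/2]$ with
$$\cos\theta=\frac1{2\alpha},\qquad\cos(\theta+\vartheta)=\frac{1/2+\ln(1-\Delta)}{\alpha}.$$
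Then $\vartheta=O(\Delta/\alpha)$, and $\exp[-i\sigma_y\otimes(\theta I+\vartheta P)]$ block-encodes $S_1$ with normalization $\alpha$. Each call is a circuit of cost $O(\Delta/\alpha)$, so Theorem 1(ii) applies. ∎

**(2) Exponential discriminant analysis.** The same lower bound arises from a simple labelled dataset in the method of [12]. Put $m+1$ equally weighted class means at the vertices of a centered regular simplex spanning $E$, with zero or isotropic within-class scatter. The between-class scatter is then a multiple of $P$, and the preceding proof applies to the top $m$ eigenvectors.

**(3) Diagonalizing a reflection.** Let $R$ be an unknown real traceless reflection on $n\ge3$ qubits. Any unitary that conjugates $R$ to $\sigma_z\otimes I$ is an encoder with $m=r=2^{n-1}$. A scheme implementing one to small constant error therefore needs $\Omega(2^n)$ queries.

This is tight. Record the eigenvalue of $R$ in a flag. Apply Sec. III A to $(P,\Pi)$ or to $(I-P,I-\Pi)$ accordingly, noting that both pairs have the same principal angles. Then erase the flag using the first qubit.

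**(4) Quantum autoencoders.** The leakage $\ell$ is the trash-state loss of [13] on the input $P/m$. With a latent space of dimension exactly $m$, Theorem 2 shows that an untrained circuit needs $\widetilde\Theta(\epsilon^{-1}\sqrt{M/m})$ reflections to reach loss $\epsilon\in[1/m,c_0]$.

## V. Discussion

One ingredient of the lower bounds is topological. Gavorová, Seidel and Touati [14] used continuity to prove that certain tasks with unitary oracles cannot be solved for all oracles. Chern classes are known to obstruct localized Wannier bases [15], and redundant frames remove that obstruction [16]. Lemma 1(c) is in this spirit. By itself it gives no query bound, since a randomized encoder may fail on a small set.

The other ingredient makes the obstruction quantitative. Lemma 2 adapts the net argument in Milman's proof of Dvoretzky's theorem [17] to random copies of $\mathbb{CP}^k$. Smoothing level sets by the heat flow follows Ledoux [18]. Lemma 4 is a torsion analogue of the bound on the quantum metric by the Chern number [19].

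Table I compares the results. Sen's quantum Johnson–Lindenstrauss transform [20] makes no queries, but it measures a nearly uniform block label, so its coordinates change from run to run (see also [21]). Theorem 1 gives the price of keeping them fixed.

**TABLE I.** Costs in reflections. The error is constant except in the last row.

| Work | Output | Cost |
|---|---|---|
| Tomography [7] | classical description of $E$ | $\widetilde O(Mm)$ |
| State recovery [8] | one copy of $P/m$ | $\Theta(\sqrt{M/m})$ |
| Sen [20] | $r\gg m$, new coordinates in each run | $0$ |
| Theorem 1 | encoder, $r=m$ | $\Theta(\sqrt{Mm})$ |
| Theorem 1 | encoder, $r=m+s$, $1\le s\le m$ | $\Theta(\sqrt{Mm}/s)$ |
| Theorem 1 | encoder, $2m\le r\ll M$ | $\Theta(\sqrt{M/r})$ |
| Theorem 2 | one dataset, $r=m$ | $\widetilde\Theta(\epsilon^{-1}\sqrt{M/m})$ |

Our bounds count queries and not gates. They assume black-box access, so they do not contradict algorithms that draw good anchors from data stored in a QRAM [2,4]. We have not extended Theorem 2(ii) to encoders with training or garbage, and its logarithmic gap remains open.

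## VI. Conclusion

We determined the query complexity of moving an $m$-dimensional eigenspace into $r$ dimensions. Up to constants, it is the reciprocal of the smallest singular value of an $m\times r$ block of a random orthogonal matrix. Neither training nor garbage improves on this. A quantum DR algorithm that can afford one extra output qubit saves a factor of order $m$ in its compression step.

## Appendix A: Proof of Lemma 1

(a) If $E,E'$ are at distance $d$, then $\|P-P'\|\le d$. Replacing the queries one at a time gives $\|U(E)-U(E')\|\le\pi qd$. Rotating through the principal angles gives an orthogonal map $O$ with $OE=E'$ and $\|O-I\|\le d$. Comparing $x$ with $Ox$ proves the claim.

(b) Write $U_\kappa=(I\otimes\kappa^\dagger)U$. If $\xi$ has marginal $\rho$ on $E_{\mathbb C}$, the square root of the fidelity equals
$$\max_{\|\kappa\|\le1}\operatorname{Re}\operatorname{tr}(\rho V^\dagger U_\kappa).$$
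The trace is real-bilinear in $(\rho,\kappa)$, and both variables range over compact convex sets. By the minimax theorem, a single $\kappa$ achieves $\sqrt{1-\epsilon}$ for all $\rho$. Taking $\rho=xx^\dagger$ and normalizing $\kappa$ proves (b).

(c) Suppose $f^2>1/2$ on a whole test family. At each of its points, let $\kappa$ be an optimizer and put $\rho_{\mathcal K}=\operatorname{tr}_{\mathbb C^r}(UPU^\dagger)/m$. Then $\kappa^\dagger\rho_{\mathcal K}\kappa>1/2$, so the top eigenvalue $\lambda$ exceeds $1/2$ and is simple. Its eigenline defines a continuous line bundle $K$ over $\mathbb{CP}^k$.

Let $\kappa_0$ be a unit vector in this line and put $t=|\kappa_0^\dagger\kappa|^2$. Then
$$\tfrac12<\kappa^\dagger\rho_{\mathcal K}\kappa\le\lambda t+(1-\lambda)(1-t),$$
so $t>1/2$. If $U_{\kappa_0}x=0$ for a unit $x\in E_{\mathbb C}$, then $\|U_\kappa x\|^2\le1-t<1/2$, contrary to the choice of $\kappa$. Thus $(I\otimes\kappa_0\kappa_0^\dagger)U$ is an injective bundle map $E_{\mathbb C}\to\mathbb C^r\otimes K$. Equivalently, $E_{\mathbb C}\otimes K^*$ is a subbundle of the trivial bundle $\mathbb C^r$. The quotient has rank $s$.

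We now use standard properties of Chern classes [22]. Write $H^*(\mathbb{CP}^k)=\mathbb Z[\mathsf h]/(\mathsf h^{k+1})$, and let $L$ be the tautological line bundle. Then
$$E_{\mathbb C}\cong\mathbb C^{m-2}\oplus L\oplus\overline L.$$
So $E_{\mathbb C}\otimes K^*$ is a sum of line bundles with first Chern classes $n_1\mathsf h,\dots,n_m\mathsf h$, where two of the $n_i$ differ by 2. The quotient has total Chern class $\prod_i(1+n_i\mathsf h)^{-1}$. Since $k$ is even, the coefficient of $\mathsf h^k$ is
$$\sum_{b_1+\dots+b_m=k}\ \prod_in_i^{b_i}=\frac1{k!}\,\mathbb E\Big(\sum_in_iZ_i\Big)^k>0,$$
where the $Z_i$ are independent exponential variables of mean 1. But a bundle of rank $s<k$ has vanishing $k$th Chern class. This is a contradiction. ∎

## Appendix B: Proof of Lemma 2

For a uniform unit vector $a\in\mathbb R^n$ we have $\|a^Tx\|_p\le C\sqrt{p/n}\,\|x\|$. Let $a\in\mathbb R^m$ and $b\in\mathbb R^{M-m}$ be independent uniform unit vectors, and let $T$ be a fixed matrix. Conditioning on $a$ gives
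$$\|b^TTa\|_p\le C\sqrt{p/M}\,\|Ta\|_p.$$
Minkowski's inequality in $L^{p/2}$, applied to the rows of $T$, gives $\|Ta\|_p\le C\sqrt{p/m}\,\|T\|_F$. Also $\|Ta\|\le\|T\|_F$. Since $s+1\le p\le12(s+1)$,
$$\|b^TTa\|_p\le\frac{Cp}{\sqrt{M\max\{m,p\}}}\|T\|_F\le\frac CQ\|T\|_F.\tag{B1}$$

Consider a path $E(t)$ that rotates one unit vector of the subspace towards a unit vector of its complement, at unit speed. Let $g$ be Haar-random in $O(M)$. Then $gE(t)$ is uniform. Conditional on it, the velocity is $ba^T$ with $a,b$ independent and uniform. By Rademacher's and Fubini's theorems, we may differentiate $F(gE(t))$ by the chain rule for almost all $(g,t)$. Integrating (B1) gives
$$\|F(gE(\theta))-F(gE(0))\|_{L^p(g)}\le C\theta\Gamma,\qquad\Gamma:=\|\nabla F\|_p/Q.$$

Given unit $z,z'$, a phase multiple of $z'$ equals $z\cos\theta+w\sin\theta$, with $w\perp\mathbb Cz$ and $\theta\le\frac\pi2\|z-z'\|$. We pass from $E_z$ to $E_{z'}$ by rotating $z$ towards $w$ and then $iz$ towards $iw$. Hence
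$$\|F(gE_z)-F(gE_{z'})\|_{L^p(g)}\le C\Gamma\|z-z'\|.\tag{B2}$$

For $j\ge0$, take a $2^{-j}$-net $T_j$ of the unit sphere of $\mathbb C^{k+1}$ with $|T_j|\le(3\cdot2^j)^{2k+2}$. Put $T_{-1}=\{z_0\}$, and link each point of $T_j$ to a nearest point of $T_{j-1}$. By (B2) and $p=4k+4$, the largest increment over the links at level $j$ has $L^p$ norm at most
$$|T_j|^{1/p}\cdot C\Gamma2^{-j}\le C\Gamma2^{-j/2}.$$
Summing over $j$ and using continuity,
$$\Big\|\sup_z|F(gE_z)-F(gE_{z_0})|\Big\|_{L^p(g)}\le C\Gamma.$$
For every $g$, some $F(gE_z)$ is zero, so the supremum is at least $|F(gE_{z_0})|$. Since $gE_{z_0}$ is uniform, $\|F\|_p\le C\Gamma$. ∎

## Appendix C: Proof of Lemma 3

Gates independent of $E$ commute with $\mathcal N$, and $e^{i\vartheta P}=I+(e^{i\vartheta}-1)P$. For (3) it therefore suffices to prove
$$\|e^{\mathcal N}Pe^{-\mathcal N}-P\|\le C\sqrt{m/M}\tag{C1}$$
on functions $\psi:\mathrm{Gr}\to\mathbb C^M\otimes\mathcal K$. Indeed, each controlled query then multiplies $\|e^{\mathcal N}\psi\|_2$ by at most $1+C|\vartheta|\sqrt{m/M}$.

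*The Laplacian in a moving frame.* Let $g\in O(M)$ have columns $g_l$, with $E=\mathrm{span}(g_1,\dots,g_m)$. Write $\psi=\sum_lg_l\otimes\psi_l(g)$. Let $\partial_{ll'}$ be the rotation field with $\partial_{ll'}g_l=g_{l'}$ and $\partial_{ll'}g_{l'}=-g_l$. These fields are skew-adjoint on $L^2(O(M))$. Below, $i\le m<j,j'$.

On functions of $E$, the Laplacian is $\mathcal D=-\sum_{i,j}\partial_{ij}^2$. The product rule gives
$$\begin{aligned}(\mathcal L\psi)_i&=(\mathcal D+M-m)\psi_i+2\sum_j\partial_{ij}\psi_j,\\(\mathcal L\psi)_j&=(\mathcal D+m)\psi_j-2\sum_i\partial_{ij}\psi_i.\end{aligned}$$

Let $\mathcal C=-\sum_{l<l'}\partial_{ll'}^2$ act on each component. It is the Casimir operator of the action $\psi(E)\mapsto(h\otimes I)\psi(h^{-1}E)$, $h\in O(M)$, which translates the components. Since $P$ and $\mathcal L$ commute with this action, they commute with $\mathcal C$.

Rotations inside $E$ or inside $E^\perp$ fix $\psi$ and only rotate its components. For example, $\partial_{jj'}\psi_{j'}=-\psi_j$. Thus $\mathcal C$ acts as $\mathcal D+m-1$ on $\psi_i$ and as $\mathcal D+M-m-1$ on $\psi_j$. Define $B$ by $(B\psi)_i=\sum_j\partial_{ij}\psi_j$ and $(B\psi)_j=0$. Then
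$$\mathcal L=\mathcal C+1+(M-2m)R+2(B+B^\dagger).\tag{C2}$$
Integrating by parts twice and using $[\partial_{ij},\partial_{ij'}]=\partial_{jj'}$ for $j\ne j'$, we get
$$\begin{aligned}\|B\psi\|_2^2&=\sum_{i,j,j'}\langle\partial_{ij'}\psi_j,\partial_{ij}\psi_{j'}\rangle+m(M-m-1)\sum_j\|\psi_j\|_2^2\\&\le\langle\psi,(\mathcal C+Mm)\psi\rangle,\end{aligned}\tag{C3}$$
where the last step is Cauchy–Schwarz.

*Reduction to two dimensions.* Restrict to an eigenspace $\mathcal C=\zeta\ge0$, which is finite-dimensional. The singular value decomposition of $B$ splits it into orthogonal blocks of dimension at most two, invariant under $P$ and $\mathcal L$. One-dimensional blocks contribute nothing to (C1). By (C2) and (C3), a two-dimensional block has
$$R=\sigma_z,\qquad\mathcal L=\zeta+1+(M-2m)\sigma_z+\beta\sigma_x,\qquad0<\beta\le2\sqrt{\zeta+Mm}.$$
The eigenvalues of $\mathcal L$ there are $\lambda_\pm=\zeta+1\pm\gamma$, with $\gamma=\sqrt{(M-2m)^2+\beta^2}\le M+\beta$. Since $\nu(\lambda)=\sqrt{m/M}\sqrt{\lambda+Mm}-m$,
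$$d:=\nu(\lambda_+)-\nu(\lambda_-)\le\frac{2\gamma\sqrt{m/M}}{\sqrt{\zeta+Mm}}\le5.$$
In the eigenbasis of $\mathcal L$, the off-diagonal entries of $P$ have modulus $\beta/(2\gamma)$. On this block, the left side of (C1) is at most
$$\frac\beta{2\gamma}(e^d-1)\le\frac{C\beta d}{\gamma}\le C\sqrt{m/M}.$$
This proves (3).

For (4), put $n=C_0q\sqrt{m/M}$. By (3), the spectral measure of $\psi=U|0\rangle$ satisfies $\mathbb Ee^\nu\le e^n$. The function $x\mapsto2\ln x+(\ln x)^2/m$ is increasing and concave on $[1,\infty)$. Jensen's inequality gives $\langle\psi,\mathcal L\psi\rangle\le M(2n+n^2/m)$, which is (4). ∎

## Appendix D: Proof of Lemma 4

Fix $g\in O(M)$. For $x$ in the unit sphere $S^2$ of $\mathrm{span}(g_m,g_{m+1},g_{m+2})$, put $E^x=\mathrm{span}(g_1,\dots,g_{m-1},x)$. Let $\langle\cdot\rangle$ denote the average over $S^2$, and $d$ the differential in $x$. For random $g$, each unit tangent vector gives a uniform direction $ba^T$, as in Appendix B. Hence
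$$\mathbb E_g\big\langle\|d\mathcal P\|_F^2\big\rangle=\frac{2}{m(M-m)}\,\mathbb E\|\nabla\mathcal P\|_F^2.$$
It suffices to prove $\langle\|d\mathcal P\|_F^2\rangle\ge c$ for every $g$.

With $U=U(E^x)$ and the initial ancillas suppressed, put
$$\omega(x)=Ug_1\wedge\dots\wedge Ug_{m-1}\wedge Ux.$$
This is a smooth unit vector, and $\omega(-x)=-\omega(x)$. Write $d\omega=i\mathcal A\omega+\eta$ with $\eta\perp\omega$. The real one-form $\mathcal A$ is invariant under the antipodal map. In an orthonormal tangent frame,
$$|\eta|^2=\tfrac12\|d\mathcal P\|_F^2,\qquad|d\mathcal A|=2\big|\operatorname{Im}\eta_1^\dagger\eta_2\big|\le|\eta|^2.$$

Take the Hodge decomposition $\mathcal A=d\chi+*d\phi$. Projection onto exact forms commutes with isometries, so $\chi$ is even. The function $\phi$ solves $d*d\phi=d\mathcal A$. The gradient of the Green function of $S^2$ is integrable, so
$$\langle|d\phi|\rangle\le C\langle|d\mathcal A|\rangle\le C\langle|\eta|^2\rangle.$$

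The unit vector $\widetilde\omega=e^{-i\chi}\omega$ is still odd, so it travels a distance at least 2 along every half great circle. Averaging over these arcs gives
$$\frac2\pi\le\langle|d\widetilde\omega|\rangle\le\langle|d\phi|\rangle+\langle|\eta|\rangle\le C\langle|\eta|^2\rangle+\langle|\eta|^2\rangle^{1/2}.$$
Therefore $\langle|\eta|^2\rangle\ge c$. ∎
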